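\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\allowdisplaybreaks

\begin{document}

\title{Average Equalization Time of Lossless Constant-Current Battery Equalization Systems on Arbitrary Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Choosing an active equalization system for a battery pack requires a reliable estimate of how long balancing takes. The unified hypergraph model of Ouyang et al.\ bounds this time by a multiple of $1/\lambda$, where $\lambda$ is the second smallest Laplacian eigenvalue, but gives no matching lower bound. We study the average time to complete balance on every controllable hypergraph, for lossless equalizers at their rated currents, without external current, and in the limit of fast sampling. For $n$ cells with equal capacities and independent, identically distributed (i.i.d.) Gaussian initial states, this average is at most $\frac12\ln n+2$ times that of time-optimal control. We construct hypergraphs on which the order $\ln n$ is attained. For i.i.d.\ Gaussian or uniform initial states and arbitrary capacities, the factor $1/\lambda$ improves to $1/\sqrt{\lambda}$ up to logarithms, and this exponent cannot be lowered. For the same initial states and the minimum number of equalizers, a diagonal entry of an inverse Gram matrix determines the average time up to logarithms and the capacity ratio, whereas a ranking by $\lambda$ can be wrong by a power of $n$. Explicit error terms transfer the bounds to the sampled model.
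\end{abstract}

\begin{IEEEkeywords}
Active battery equalization, hypergraph, average equalization time, time-optimal control, convex order.
\end{IEEEkeywords}

\section*{Nomenclature}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{$V_1,V_2,V_3$}]
\item[$a$] Largest minimum time for an imbalance of norm one.
\item[$C$, $c_l$] Incidence matrix and its column for equalizer $l$.
\item[$f$] Support function of $\cZ$.
\item[$\cH$] Space of imbalance vectors $z$.
\item[$\bar I_l$, $\bar I_s$] Current rating of equalizer $l$, and smallest rating.
\item[$M$] Mean minimum time for a Gaussian imbalance.
\item[$n$, $n_e$] Numbers of cells and of equalizers.
\item[$\bar r(t)$] Mean norm of the imbalance at time $t$.
\item[$S_t$] Closed-loop solution map.
\item[$T$] Closed-loop time to complete balance.
\item[$T^*$] Minimum time to complete balance.
\item[$T_e$, $T_0$] Sampled equalization time and sampling period.
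\item[$\cU$, $\cZ$] Admissible currents and resulting balancing rates.
\item[$\gamma$] Standard Gaussian vector in $\cH$.
\item[$\theta$] Charge scale of the largest cell.
\item[$\kappa^2$] Ratio of the largest to the smallest capacity.
\item[$\lambda$] Second smallest eigenvalue of $CC^T$.
\item[$\rho(t)$] Least mean residual of a Gaussian imbalance at time $t$.
\item[$\sigma$] Scale of the initial spread.
\item[$\chi$] Structure index.
\end{IEEEdescription}

\section{Introduction}
The usable capacity of a series string of lithium-ion cells is limited by whichever cell first becomes full or empty. Active equalizers recover the remaining capacity by moving charge until all cells have the same state-of-charge (SOC). They can be wired between cells, between modules, or between a cell and the pack, and the wiring strongly affects how long balancing takes \cite{Ghaem21}. The usual control is simple: each equalizer drives its rated current from its fuller side to its emptier side. Since the imbalance is unknown at the design stage, structures are commonly compared by their average equalization time over random initial SOCs.

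Several particular structures have been analyzed. Chen {\it et al.} evaluated series-based, layer-based, and module-based systems \cite{Chen15}, and further structures were treated in \cite{Ghaem21,Qu22}. The minimum time over all controls can be found by linear programming \cite{Preindl13}, and in special cases in closed form \cite{Sparse26}. Ouyang {\it et al.} placed these structures in one hypergraph model \cite{Ouyang25}. Their main result, \cite[Lemma~2]{Ouyang25}, is an upper bound on the equalization time that is proportional to $1/\lambda$, where $\lambda$ is the second smallest eigenvalue of the hypergraph Laplacian. They proposed ranking structures by $\lambda$, and supported this by Monte Carlo simulations with constant currents.

The same dynamics appear in other fields. On graphs, they form the signum consensus protocol, which converges in finite time \cite{ChenLewis11} and has a worst-case time bound in terms of the initial range \cite{Li25}. On hypergraphs, they form the gradient flow of a norm. For such flows, Bungert {\it et al.} bounded the extinction time from below by the dual norm of the initial state, which here is the minimum time, and from above by a Poincar\'e constant times its Euclidean norm \cite[Sec.~6]{Bungert21}. By a theorem of Burger {\it et al.}, the lower bound is attained when the Gram matrix of the weighted incidence vectors is diagonally dominant \cite{Burger16}. This condition holds for the five fixed structures of \cite{Ouyang25} with equal capacities and ratings, but it fails as soon as four identical cell-cell equalizers meet at one cell. For general structures, the bounds of \cite{Bungert21} are the closest results that we know of, and their averages can differ by a factor of order $\sqrt n$.

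This work reduces that gap to order $\ln n$ and shows that no further reduction in order is possible. The key observation is that the closed loop is an odd, nonexpansive map of the initial state. A random imbalance therefore stays dominated by a fixed Gaussian vector at all times, however the equalizers interfere with each other.

The contributions below concern lossless equalizers at their rated currents, with no external current, in the limit of fast sampling.
\begin{enumerate}
\item On every controllable hypergraph, with equal capacities and i.i.d.\ Gaussian initial SOCs, the average time to complete balance is at most $\frac12\ln n+2$ times the average minimum time. Unequal capacities cost the square root of the capacity ratio, and uniform SOCs cost a further factor $O(\sqrt{\ln n})$.

\item For i.i.d.\ Gaussian or uniform SOCs, the eigenvalue bound improves from $1/\lambda$ to $1/\sqrt\lambda$ up to logarithms, and the exponent is optimal. With $n-1$ equalizers, an explicit index gives matching upper and lower bounds, up to logarithms and the capacity ratio. It shows that the ranking by $\lambda$ can be reversed.

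\item The order $\ln n$ in the first result is attained by a family of hypergraphs with unequal current ratings.
\end{enumerate}

Section~II recalls the model and states the assumptions. Section~III develops the comparison principle. Section~IV proves the time bounds and treats sampling. Section~V applies them to specific structures, and Section~VI concludes.

\section{Active Equalization Systems and Their Minimum Time}
\subsection{Overview of the Unified Model}
Consider $n\ge2$ series-connected cells with capacities $Q_i$ and SOC vector $x$, served by $n_e$ equalizers. In \cite{Ouyang25}, equalizer $l$ is a hyperedge consisting of two disjoint sets of cells, its head and its tail. Its incidence vector $c_l$ is constant on each set and zero elsewhere. The common types are as follows.
\begin{enumerate}
\item For cell-cell (CC) and module-module (MM) equalizers, $c_l$ equals $1$ and $-1$ on two sets of equal size.
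\item For a cell-pack-cell (CPC) equalizer, $c_l^Tx$ is the SOC of one cell minus the pack average.
\item For a cell-module-cell (CMC) equalizer, $c_l^Tx$ is the SOC of one cell minus its module average.
\end{enumerate}
Let $C=[c_1,\dots,c_{n_e}]$, let $\eta$ be the coulombic efficiency, and put
\[
\theta=\frac{3600\,Q_{\max}}{\eta},\quad
W=\mathrm{diag}\Big(\frac{Q_i}{Q_{\max}}\Big),\quad
\kappa=\sqrt{\frac{Q_{\max}}{Q_{\min}}}.
\]
Without external current, the model with current vector $u$ is
\begin{align}\label{eq:model}
x(k+1)=x(k)-\frac{T_0}{\theta}W^{-1}Cu(k).
\end{align}
As in \cite{Ouyang25}, no state constraint is imposed. Let $\bar x$ be the constant vector with the same mean as $x$, and let $\|\cdot\|$ be the 2-norm. The equalization time $T_e$ is the first sampling time from which $\|x-\bar x\|\le n\epsilon$ holds permanently. For $u=K(k)C^Tx$ with diagonal gains of at least $k_s$, the bound stated in \cite[Lemma~2]{Ouyang25} is
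\begin{align}\label{eq:old}
T_e\le\frac{T_0}{-\ln(1-T_0k_s\lambda/\theta)}\,
\ln\frac{\|x(0)-\bar x(0)\|}{n\epsilon}.
\end{align}

\subsection{Equalization Currents and Initial Imbalance}
\begin{ass}\label{A1}
The system \eqref{eq:model} is lossless and controllable, i.e., $C^T1_n=0$ and $\mathrm{rank}(C)=n-1$. The currents lie in a compact convex set $\cU=-\cU$ that has $0$ in its interior.
\end{ass}

The control law under study is
\begin{align}\label{eq:law}
u\in\arg\max_{v\in\cU}\;v^TC^Tx .
\end{align}
The main case is that of \emph{individual ratings}, $\cU=\{u:|u_l|\le\bar I_l\text{ for all }l\}$. Then \eqref{eq:law} is the constant-current law $u_l=\bar I_l\,\mathrm{sgn}(c_l^Tx)$ simulated in \cite{Ouyang25}. Other sets describe shared converters. For example, the CPC matrix with $\cU=\{\|u\|_1\le\bar I\}$ gives one bidirectional switched converter that serves the cell farthest from the average.

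\begin{ass}\label{A2}
The initial state is $x(0)=\mu1_n+F(g)$, where $\mu\in\R$, $g$ is a standard Gaussian vector in $\R^n$, and $F:\R^n\to\R^n$ is odd and $\sigma$-Lipschitz, with $\sigma>0$.
\end{ass}

\begin{rem}
Two instances are used below. In the \emph{Gaussian case}, $F(g)=\sigma g$. In the \emph{uniform case}, $F(g)_i=\ell\,(\Phi(g_i)-\frac12)$, where $\Phi$ is the standard normal distribution function and $\sigma=\ell/\sqrt{2\pi}$. The SOCs are then i.i.d.\ uniform on an interval of length $\ell$, as in the simulations of \cite{Ouyang25}. Assumption~\ref{A2} also allows correlated SOCs.
\end{rem}

\subsection{Imbalance Dynamics}
Let $\cH$ be the orthogonal complement of $W^{1/2}1_n$, and let $\Pi$ be the orthogonal projection onto $\cH$. Define the imbalance $z=\Pi W^{1/2}x$. Since $\|z\|^2=\min_c\sum_iW_{ii}(x_i-c)^2$,
\begin{align}\label{eq:norms}
\|z\|\le\|x-\bar x\|\le\kappa\|z\| .
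\end{align}
The matrix $B=W^{-1/2}C/\theta$ has range $\cH$ and satisfies $B^Tz=C^Tx/\theta$. The model becomes $z(k+1)=z(k)-T_0Bu(k)$. Put
\[
\cZ=B\,\cU,\qquad f(z)=\max_{p\in\cZ}p^Tz .
\]
Then $\cZ$ is a symmetric convex body in $\cH$, and $f$ is a norm on $\cH$. The fast-sampling limit of \eqref{eq:model} under \eqref{eq:law} is
\begin{align}\label{eq:flow}
\dot z=-p,\qquad p\in\cZ,\qquad p^Tz=f(z)
\end{align}
for almost every $t$. Lemma~\ref{L:sample} will quantify this limit. Equation \eqref{eq:flow} is the subgradient flow of the convex function $f$, so it has a unique Lipschitz solution $z(t)=S_tz(0)$ \cite[Th.~3.1]{Brezis73}. Define
\begin{align*}
T(z)&=\inf\{t\ge0:S_tz=0\},\\
T^*(z)&=\min\{t\ge0:z\in t\cZ\},\\
\delta_t(z)&=\min_{p\in\cZ}\|z-tp\| .
\end{align*}
Because $\cZ$ is convex, the states reachable from $z$ in time $t$ by admissible currents form exactly the set $z-t\cZ$. Hence $\delta_t(z)$ is the least imbalance attainable at time $t$, and $T^*(z)$ is the minimum time to complete balance. In particular, $T^*\le T$. We omit the argument when it is $z(0)$.

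The function $T^*$ is a norm, and $\delta_t$ is convex and $1$-Lipschitz. With $a=\max_{\|z\|=1}T^*(z)$, the set $\cZ$ contains the ball of radius $1/a$ in $\cH$, and so
\begin{align}\label{eq:a}
f(z)\ge\|z\|/a .
\end{align}

\section{Comparison Principle for Active Battery Equalization Systems}
\subsection{Properties of Individual Trajectories}
The first lemma collects standard facts. Its last part is the extinction bound of \cite{Burger16,Bungert21}.

\begin{lemma}\label{L:basic}
Under Assumption~\ref{A1}, the following hold.
\begin{enumerate}
\item Let $\tilde z$ solve \eqref{eq:flow} for another symmetric convex body, with support function $\tilde f$. If $|f-\tilde f|\le\zeta\|\cdot\|$ and $\tilde z(0)=z(0)$, then $\|z(t)-\tilde z(t)\|^2\le4\zeta t\|z(0)\|$.
\item The map $S_t$ is odd and $1$-Lipschitz.
\item For all $t\ge0$, $T(z)\le t+a\|S_tz\|$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
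Along any solution,
\begin{align}\label{eq:energy}
\tfrac12\tfrac{d}{dt}\|z\|^2=-f(z),
\end{align}
so the norm does not increase. For two solutions,
\begin{align*}
\tfrac12\tfrac{d}{dt}\|z-\tilde z\|^2
&=-f(z)-\tilde f(\tilde z)+p^T\tilde z+\tilde p^Tz\\
&\le(f-\tilde f)(\tilde z)+(\tilde f-f)(z)
\le\zeta(\|z\|+\|\tilde z\|).
\end{align*}
Integration gives part 1). Taking $\tilde f=f$ and arbitrary initial states gives the Lipschitz property. Since $\cZ=-\cZ$, the negative of a solution is a solution, so $S_t$ is odd. Finally, \eqref{eq:a} and \eqref{eq:energy} give $\frac{d}{dt}\|z\|\le-1/a$ while $z\ne0$, which proves part 3).
\end{IEEEproof}

The next lemma shows that the closed loop makes rapid progress whenever an optimal controller could remove most of the present imbalance quickly.

\begin{lemma}\label{L:diss}
Under Assumption~\ref{A1}, for all $\tau>0$ and $t\ge0$,
\begin{align}\label{eq:diss}
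\|z(t)\|\le e^{-t/\tau}\|z(0)\|
+\frac1\tau\int_0^te^{-(t-s)/\tau}\delta_\tau(z(s))\,ds .
\end{align}
\end{lemma}

\begin{IEEEproof}
Write $z=\tau p+v$ with $p\in\cZ$ and $\|v\|=\delta_\tau(z)$. Taking the inner product with $z$ gives
\[
\|z\|^2\le\tau f(z)+\|z\|\,\delta_\tau(z).
\]
By \eqref{eq:energy}, for almost every time at which $z\ne0$,
\[
\frac{d}{dt}\|z\|=-\frac{f(z)}{\|z\|}\le-\frac{\|z\|-\delta_\tau(z)}{\tau}.
\]
After $z$ reaches zero, the first and last expressions both vanish. Multiplying by $e^{t/\tau}$ and integrating yields \eqref{eq:diss}.
\end{IEEEproof}

\subsection{Gaussian Domination of the Closed-Loop State}
To use \eqref{eq:diss}, one must control $\delta_\tau(z(s))$. The law \eqref{eq:law} may move charge in a direction that makes the remaining task harder, and the triangle inequality gives only $T^*(z(s))\le T^*(z(0))+s$. On average, however, there is a bound that does not grow with $s$.

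\begin{lemma}\label{L:cx}
Under Assumptions~\ref{A1} and \ref{A2}, every convex Lipschitz function $\varphi:\cH\to\R$ satisfies
\begin{align}\label{eq:cx}
\E\,\varphi(z(t))\le\E\,\varphi(\sigma\gamma)\qquad\text{for all }t\ge0,
\end{align}
where $\gamma$ is a standard Gaussian vector in $\cH$.
\end{lemma}

\begin{IEEEproof}
We have $z(t)=\Psi(g)$ with $\Psi(y)=S_t(\Pi W^{1/2}F(y))$. By Lemma~\ref{L:basic} and $\|W\|=1$, the map $\Psi$ is odd and $\sigma$-Lipschitz. In particular, $\E\,\Psi(g)=0$.

Let $X_s$ be a standard Brownian motion in $\R^n$. For $0\le s<1$, define
\begin{align*}
\Psi_s(y)&=\E\,\Psi(y+\sqrt{1-s}\,g),\\
h(s,v)&=\E\,\varphi(v+\sigma\sqrt{1-s}\,\gamma).
\end{align*}
The process $Y_s=\Psi_s(X_s)$ is the martingale of conditional expectations of $\Psi(X_1)$. Thus $Y_0=0$ and $dY_s=A_s\,dX_s$, where $A_s$ is the Jacobian of $\Psi_s$ at $X_s$. Since $\Psi_s$ is $\sigma$-Lipschitz, $A_sA_s^T\preceq\sigma^2I$ on $\cH$.

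The function $h$ is smooth, is convex in $v$, has a bounded gradient, and satisfies $\partial_sh=-\frac12\sigma^2\,\mathrm{tr}\nabla^2h$. By It\^o's formula, the drift of $h(s,Y_s)$ is
\[
\tfrac12\,\mathrm{tr}\big[(A_sA_s^T-\sigma^2I)\nabla^2h\big]\le0,
\]
and its stochastic integrand is bounded. Hence $\E\,h(s,Y_s)\le h(0,0)=\E\,\varphi(\sigma\gamma)$. As $s\to1$, $h(s,Y_s)$ tends to $\varphi(\Psi(X_1))$ in $L^1$, because $\varphi$ and $\Psi$ are Lipschitz. This proves \eqref{eq:cx}.
\end{IEEEproof}

\begin{rem}
The convex domination of centered Lipschitz images of Gaussian vectors is known, and the It\^o argument above is standard; see \cite{Hajek85,Harge04} for the technique and \cite{Hua26} for a recent use. A version for all subgaussian vectors, with a universal constant, is given in \cite{vanHandel25}. What this paper adds is its application to the solution map $S_t$ and its combination with Lemma~\ref{L:diss}.
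\end{rem}

\section{Equalization Performance Analysis Based on the Comparison Principle}
\subsection{Comparison With Time-Optimal Control}
Define
\[
\bar r(t)=\E\|z(t)\|,\quad
\rho(t)=\E\,\delta_t(\sigma\gamma),\quad
M=\E\,T^*(\sigma\gamma).
\]
The last two quantities involve only static convex problems.

\begin{theorem}\label{T:main}
Under Assumptions~\ref{A1} and \ref{A2}, the closed loop \eqref{eq:flow} satisfies, for all $\tau>0$ and $t\ge0$,
\begin{align}
\bar r(t)&\le e^{-t/\tau}\,\bar r(0)+(1-e^{-t/\tau})\,\rho(\tau),\label{eq:oracle}\\
\E\,T&\le\big(\tfrac12\ln n+2\big)M.\label{eq:mean}
\end{align}
In the Gaussian case,
\begin{align}\label{eq:ratio}
\E\,T^*\le\E\,T\le\kappa\big(\tfrac12\ln n+2\big)\,\E\,T^* .
\end{align}
In the uniform case, \eqref{eq:ratio} holds with its right-hand side multiplied by $2.3\sqrt{\ln(2n)}$.
\end{theorem}

\begin{IEEEproof}
Lemma~\ref{L:cx} gives $\E\,\delta_\tau(z(s))\le\rho(\tau)$ for every $s$. Taking expectations in \eqref{eq:diss} proves \eqref{eq:oracle}.

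Two classical facts are needed for \eqref{eq:mean}. First, the median of a convex function of a Gaussian vector is at most its mean \cite{Kwapien94}. Second, if a closed set has standard Gaussian measure at least $\frac12$, then the distance from $\gamma$ to that set exceeds $s\ge0$ with probability at most $1-\Phi(s)$. This is the Gaussian isoperimetric inequality \cite[Ch.~10]{BLM13}.

The first fact, applied to $T^*$, gives $\Pr(\sigma\gamma\in M\cZ)\ge\frac12$. The second then gives
\[
\rho(M)\le\sigma\int_0^\infty(1-\Phi(s))\,ds=\frac{\sigma}{\sqrt{2\pi}} .
\]
Also, $\bar r(0)\le\sigma\sqrt n$ by Lemma~\ref{L:cx}. With $\tau=M$ and $t_1=\frac12M\ln n$, \eqref{eq:oracle} yields
\[
\bar r(t_1)\le\sigma\big(1+1/\sqrt{2\pi}\big).
\]
Next, choose a unit vector $y$ with $T^*(y)=a$. Since $T^*$ is a norm, there is $v\in\cH$ with $v^Ty=a$ and $|v^Tz|\le T^*(z)$ for all $z$. Then $\|v\|\ge a$, so $M\ge\sigma\E|v^T\gamma|\ge\sigma a\sqrt{2/\pi}$. By Lemma~\ref{L:basic},
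\[
\E\,T\le t_1+a\,\bar r(t_1)
\le\Big(\tfrac12\ln n+\sqrt{\pi/2}+\tfrac12\Big)M,
\]
which implies \eqref{eq:mean}.

It remains to compare $M$ with $\E\,T^*$. Put $N(y)=T^*(\Pi y)$ and $\xi=x(0)-\mu1_n$. For a vector with independent symmetric entries, multiplying the $i$-th entry by $s_i$ gives an expected value of $N$ that is convex and even in each $s_i$. This value is therefore nondecreasing in each $|s_i|$, which is the usual contraction principle. In both cases, it follows that
\[
\E\,T^*=\E\,N(W^{1/2}\xi)\ge\kappa^{-1}\E\,N(\xi).
\]
In the Gaussian case, $\E\,N(\xi)=M$, and \eqref{eq:ratio} follows. In the uniform case, let $\varsigma$ be a vector of independent random signs. Jensen's inequality, conditional on the signs of $\xi$, gives $\E\,N(\xi)\ge(\ell/4)\E\,N(\varsigma)$. The contraction principle, conditional on the values $|g_i|$, gives
\[
M=\sigma\E\,N(g)\le\sigma\,\E\|g\|_\infty\,\E\,N(\varsigma).
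\]
Since $\E\|g\|_\infty\le\sqrt{2\ln(2n)}$ and $\ell=\sigma\sqrt{2\pi}$, we obtain $M\le(4/\sqrt\pi)\sqrt{\ln(2n)}\,\E\,N(\xi)$. Finally, $4/\sqrt\pi<2.3$.
\end{IEEEproof}

\begin{rem}
Inequality \eqref{eq:oracle} has the same form as \eqref{eq:old}. Take equal capacities, the Gaussian case, and $n\epsilon<\bar r(0)$. Let $\tau^*$ be the least time in which any controller can bring the mean imbalance down to $n\epsilon/2$, so that $\rho(\tau^*)=n\epsilon/2$. Then $\bar r(t)\le n\epsilon$ for all
\[
t\ge\tau^*\,\ln\frac{2\,\E\|x(0)-\bar x(0)\|}{n\epsilon}.
\]
Thus, for the mean imbalance, the spectral time constant in \eqref{eq:old} is replaced by an optimal time. For a fixed relative reduction of the imbalance, the logarithm does not depend on $n$ or on the structure.
\end{rem}

\subsection{An Improved Eigenvalue Bound}
For individual ratings, let $\bar I_s=\min_l\bar I_l$ and define
\begin{align}
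\chi&=\max_l\frac{\sqrt{[(C^TC)^+]_{ll}}}{\bar I_l},\label{eq:chi}\\
\Lambda&=\big(\tfrac12\ln n+2\big)\sqrt{2\ln(2n_e)},\nonumber
\end{align}
where $^+$ denotes the pseudoinverse.

\begin{theorem}\label{T:spec}
Under Assumptions~\ref{A1} and \ref{A2}, with individual ratings,
\begin{align}\label{eq:spec}
\E\,T\le\Lambda\,\sigma\theta\chi\le\frac{\Lambda\,\sigma\theta}{\bar I_s\sqrt\lambda}.
\end{align}
If $n_e=n-1$, then in the Gaussian and uniform cases
\begin{align}\label{eq:speclow}
\E\,T\ge\E\,T^*\ge0.4\,\sigma\theta\chi/\kappa^2 .
\end{align}
\end{theorem}

\begin{IEEEproof}
For individual ratings,
\begin{align}\label{eq:lp}
T^*(z)=\min\big\{\max_l|q_l|/\bar I_l:\ Bq=z\big\}.
\end{align}
Since $W^{1/2}z$ is orthogonal to $1_n$, the vector $q=\theta C^+W^{1/2}z$ is feasible. Let $h_l^T$ be row $l$ of $C^+$. Then
\[
\|h_l\|^2=[(C^TC)^+]_{ll}\le1/\lambda .
\]
For $z=\sigma\gamma$, each $q_l/\bar I_l$ is a centered Gaussian variable with standard deviation at most $\sigma\theta\chi$. The usual bound on the maximum of $2n_e$ such variables gives $M\le\sigma\theta\chi\sqrt{2\ln(2n_e)}$. Together with \eqref{eq:mean}, this proves \eqref{eq:spec}.

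For the lower bound, the entries of $\xi=x(0)-\mu1_n$ have variance $\sigma^2$ or $\pi\sigma^2/6$. In both cases, $X=v^T\xi$ satisfies $\E X^4\le3(\E X^2)^2$ for every $v$. H\"older's inequality gives
\begin{align}\label{eq:moment}
\E|v^T\xi|\ge\frac{(\E X^2)^{3/2}}{(\E X^4)^{1/2}}
\ge\sqrt{\frac{\pi}{18}}\,\sigma\|v\|\ge0.4\,\sigma\|v\| .
\end{align}
If $n_e=n-1$, the feasible $q$ in \eqref{eq:lp} is unique. For $z=z(0)$, its entries are $q_l=\theta v_l^T\xi$ with $v_l=W^{1/2}\Pi W^{1/2}h_l$. As $h_l$ is orthogonal to $1_n$, \eqref{eq:norms} gives $\|v_l\|\ge\|h_l\|/\kappa^2$. Apply \eqref{eq:moment} to an index $l$ that attains the maximum in \eqref{eq:chi}.
\end{IEEEproof}

\begin{rem}
For constant currents of a common rating $\bar I$, the gains in \eqref{eq:old} are $\bar I/|c_l^Tx|$. As $T_0\to0$, the time constant in \eqref{eq:old} is therefore at least $\theta\max_l|c_l^Tx(0)|/(\bar I\lambda)$. In the Gaussian and uniform cases, this has mean of order at least $\sigma\theta/(\bar I\lambda)$ for the equalizer types of Section~II. Up to logarithms, \eqref{eq:spec} gains a factor $1/\sqrt\lambda$. The known bound $T\le a\|z(0)\|$, with $a\le\theta/(\bar I\sqrt\lambda)$, has $\sqrt n$ in place of $\Lambda$. Our bounds concern averages. They do not replace \eqref{eq:old} for a prescribed initial state or for unsaturated proportional control.
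\end{rem}

\subsection{Necessity of the Logarithmic Factor}
\begin{theorem}\label{T:sharp}
There is an absolute constant $c>0$ with the following property. For infinitely many $n$, there is a system satisfying Assumption~\ref{A1}, with equal capacities and individual ratings, for which
\[
\E\,T\ge c\,(\ln n)\,\E\,T^*
\]
in the Gaussian case. Each of its equalizers is either a CMC equalizer or has weights $\pm1$ on a head and a tail of equal size.
\end{theorem}

\begin{IEEEproof}
By scaling, take $\sigma=\theta=1$. We construct $L$ components of the imbalance that an optimal controller removes simultaneously, but that the closed loop removes one after another.

\emph{Step 1: An auxiliary norm.} Fix $L\ge1$ and $d=\sum_{k=1}^L16^k$. Split the zero-sum subspace $\cV$ of $\R^{d+1}$ into orthogonal subspaces $\cV_1,\dots,\cV_L$ with $\dim\cV_k=16^k$. Let $y_k$ be the component of $y$ in $\cV_k$, and put $r_k=\|y_k\|$. Let $P_k$ be the projection onto $\cV_k\oplus\dots\oplus\cV_L$, and define
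\[
f_0(y)=\sum_{k=1}^L4^k\|P_ky\| .
\]
This is the support function of the sum of the balls of radius $4^k$ in the ranges of the $P_k$. Its minimum time therefore satisfies $T_0^*(y)\le\max_kr_k/4^k$.

Let $y(0)$ be standard Gaussian in $\cV$. Then $r_k(0)^2/16^k$ has mean $1$ and variance $2/16^k$. Using $s\le1+|s^2-1|$ for $s\ge0$,
\begin{align}\label{eq:T0}
\E\,T_0^*\le1+\sum_{k\ge1}\sqrt2\cdot4^{-k}<\tfrac32 .
\end{align}
Let $\mathcal A$ be the event that $r_k(0)\ge4^k/2$ for all $k$ and $\|y(0)\|\le2\sqrt d$. The inequalities of Chebyshev and Markov give
\[
\Pr(\mathcal A)\ge1-\tfrac{32}{9}\sum_{k\ge1}16^{-k}-\tfrac14>\tfrac12 .
\]

Consider the flow \eqref{eq:flow} of $f_0$. The terms of $f_0$ with index above $k$ do not act on $\cV_k$. Hence, if $k\le j$ and $r_k,r_j>0$,
\begin{align}\label{eq:block}
-\frac{d}{dt}\ln r_k=\sum_{i\le k}\frac{4^i}{\|P_iy\|}\le\frac43\cdot\frac{4^k}{r_j}.
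\end{align}
We claim that, on $\mathcal A$,
\[
r_k(t)>4^{k-1}\quad\text{for }0\le t\le(L-k+1)/12 .
\]
Use downward induction on $k$, and suppose that $r_k$ first equals $4^{k-1}$ at a time $\bar t\le(L-k+1)/12$. The intervals $[(L-j)/12,(L-j+1)/12]$ with $k\le j\le L$ cover $[0,\bar t]$. On the part of the $j$-th interval before $\bar t$, we have $r_j\ge4^{j-1}$. This follows from the induction hypothesis for $j>k$, and from the choice of $\bar t$ for $j=k$. Integrating \eqref{eq:block} gives
\[
\ln2\le\ln\frac{r_k(0)}{r_k(\bar t)}
\le\frac1{12}\cdot\frac{16}3\sum_{j\ge k}4^{k-j}\le\frac{16}{27},
\]
which is false. This proves the claim. With $k=1$, the flow of $f_0$ has norm above $1$ at time $L/12$ on $\mathcal A$.

\emph{Step 2: Integer directions.} Let $b=d^3$, and let $\phi_k$ be uniform on the unit sphere of the range of $P_k$. By rotation invariance, $\E|\phi_k^Ty|=\nu_k\|P_ky\|$. Writing a Gaussian vector as its length times its direction shows that $\nu_k\ge\sqrt{2/(\pi d)}\ge1/(2\sqrt d)$.

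Round $b\phi_k$ to the vector $v(\phi_k)$ with entries $\lfloor s_i\rfloor-\lfloor s_{i-1}\rfloor$, where $s_0=0,s_1,\dots,s_{d+1}=0$ are the partial sums of $b\phi_k$. This integer vector has zero sum, and each entry differs from that of $b\phi_k$ by less than $1$. Hence it is nonzero and its entries lie in $[-b,b]$. Define
\[
f_1(y)=\sum_{k=1}^L\frac{4^k}{\nu_kb}\,\E|v(\phi_k)^Ty|=\sum_v\alpha_v|v^Ty|,
\]
where the last sum is finite and has positive coefficients. Since $\sum_k4^k\le\frac43\sqrt d$ and $d\ge16$,
\[
|f_1(y)-f_0(y)|\le\frac{8d\sqrt{d+1}}{3b}\|y\|\le3d^{-3/2}\|y\| .
\]
As $f_0\ge4\|\cdot\|$, we have $f_1\ge\frac34f_0$. The minimum time for $f_1$ thus satisfies $T_1^*\le\frac43T_0^*$, and $\E\,T_1^*\le2$ by \eqref{eq:T0}.

By Lemma~\ref{L:basic}, the squared distance between the flows of $f_0$ and $f_1$ at time $L/12$ is at most $2L/d\le\frac18$ on $\mathcal A$. On this event, the flow of $f_1$ therefore has norm above $\frac12$ at time $L/12$.

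\emph{Step 3: The battery pack.} Take $d+1$ modules of $b$ cells, so that $n=(d+1)b\le16^{5L}$. For each $v$ in $f_1$, install an equalizer with rating $\sqrt b\,\alpha_v$ and weights $\pm1$. Its head contains $v_i$ cells of module $i$ whenever $v_i>0$, and its tail contains $-v_i$ cells of module $i$ whenever $v_i<0$. Call these the outer equalizers. Let $R_0$ bound the norm of their combined contribution to $\dot z$. Also give every cell a CMC equalizer of rating $I_c>R_0$.

Define the isometry $J:\R^{d+1}\to\R^n$ that assigns $y_i/\sqrt b$ to each cell of module $i$. Write $z=Jy+z_\perp$, where $y=J^Tz\in\cV$. Then $y(0)$ is standard Gaussian in $\cV$. The CMC columns form the orthogonal projection $z\mapsto z_\perp$, and the outer column $c_v$ satisfies $J^Tc_v=v/\sqrt b$. It follows that $f(Jy)=f_1(y)$ and that $\mathrm{rank}(C)=n-1$.

The outer equalizers can steer $y$ to zero in time $T_1^*(y)$, while the CMC equalizers cancel their effect on $z_\perp$. By the triangle inequality for $T^*$,
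\[
T^*(z)\le T_1^*(y)+\|z_\perp\|/I_c .
\]
Thus $\E\,T^*\le3$ for large $I_c$.

In closed loop, $\frac12\frac{d}{dt}\|z_\perp\|^2\le-I_c\|z_\perp\|_1+R_0\|z_\perp\|$. Hence $z_\perp=0$ from time $t_0=\|z(0)\|/(I_c-R_0)$ onward. Up to that time, $y$ moves by at most $R_0t_0$. Afterward $z=Jy$, and $y$ follows the flow of $f_1$. Choose $I_c$ so large that also $\Pr(R_0t_0>\frac12)\le\frac16$. Since the flow of $f_1$ is $1$-Lipschitz, Step~2 shows that $y(t_0+L/12)\ne0$ with probability at least $\frac13$. Consequently,
\[
\E\,T\ge\frac L{36}\ge\frac{L}{108}\,\E\,T^*\ge\frac{\ln n}{540\ln16}\,\E\,T^* ,
\]
as required.
\end{IEEEproof}

\begin{rem}
This construction uses very many equalizers, with unequal ratings and with heads and tails that need not consist of adjacent cells. It shows that \eqref{eq:ratio} has the optimal order within the hypergraph model. We do not know whether a smaller order holds for systems built from CC equalizers only.
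\end{rem}

\subsection{Effect of Sampling}
Return to the sampled model \eqref{eq:model}. Suppose that $u(k)\in\cU$ and that, for some $\beta\ge0$,
\begin{align}\label{eq:beta}
(Bu(k))^Tz(k)\ge f(z(k))-\beta .
\end{align}
The law \eqref{eq:law} has $\beta=0$. With individual ratings, one may also reduce the magnitude of $u_l$ arbitrarily whenever $|c_l^Tx|<\Delta$. Then \eqref{eq:beta} holds with $\beta=\Delta\sum_l\bar I_l/\theta$. This covers dead bands and saturated proportional control. Put $R=\max_{p\in\cZ}\|p\|$ and $\omega=\beta+R^2T_0$.

\begin{lemma}\label{L:sample}
Under Assumption~\ref{A1} and \eqref{eq:beta}, every sampled trajectory satisfies $\|z(k)-S_{kT_0}z(0)\|^2\le2\omega kT_0$. If $n\epsilon\ge2\kappa a\omega$, then
\begin{align}\label{eq:sample}
T^*-an\epsilon\le T_e\le T+2T_0+2a\sqrt{2\omega(T+T_0)} .
\end{align}
\end{lemma}

\begin{IEEEproof}
Let $p_k=Bu(k)$. At time $t=kT_0+s$ with $0\le s\le T_0$, put $\hat z=z(k)-sp_k$. By \eqref{eq:beta}, $f(\hat z)-p_k^T\hat z\le\beta+2R^2s$. The flow $\tilde z=S_tz(0)$, with velocity $-p$, satisfies $p_k^T\tilde z\le p^T\tilde z$. Therefore
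\[
\tfrac12\tfrac{d}{dt}\|\hat z-\tilde z\|^2
=(p-p_k)^T(\hat z-\tilde z)\le\beta+2R^2s .
\]
Integration over $k$ periods gives the first claim.

By \eqref{eq:a} and \eqref{eq:beta}, $\|z(k+1)\|^2\le\psi(\|z(k)\|)$, where
\[
\psi(r)=r^2-2T_0r/a+2T_0\omega .
\]
Since $aR\ge1$, we have $a^2\omega\ge T_0$. For $r\ge2a\omega$, it follows that $r>T_0/(2a)$ and $\psi(r)\le(r-T_0/(2a))^2$. For $r\le2a\omega$, convexity of $\psi$ and its values at the two endpoints give $\psi(r)\le(2a\omega)^2$. Thus the norm falls by at least $T_0/(2a)$ per step until the state enters the ball of radius $2a\omega$, which it never leaves. By \eqref{eq:norms}, the tolerance is met in this ball.

At the first sampling time not earlier than $T$, the norm is at most $\sqrt{2\omega(T+T_0)}$. This proves the upper bound. At time $T_e$, the norm is at most $n\epsilon$, so balancing can be completed in a further time $an\epsilon$. This proves the lower bound.
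\end{IEEEproof}

\begin{rem}
The right-hand side of \eqref{eq:sample} is increasing and concave in $T$. Hence $\E\,T_e$ obeys the same bound, with $T$ replaced by the right-hand side of \eqref{eq:mean} or \eqref{eq:spec}. For a fixed system under \eqref{eq:law}, the correction is $O(\sqrt{T_0})$.
\end{rem}

\section{Results and Discussion}
Throughout this section, the capacities are equal and all equalizers have the same rating $\bar I$.

\subsection{Structure Index of Typical Systems}
Let $G_j$ be the $(j-1)\times(j-1)$ tridiagonal matrix with $2$ on the diagonal and $-1$ beside it. Its smallest eigenvalue is $\mu_j=4\sin^2(\pi/(2j))$, and $[G_j^{-1}]_{ll}=l(j-l)/j$.

For the series-based CC system, $C^TC=G_n$. With $m$ modules of $b$ cells, $C^TC$ is block diagonal. The chain of MM equalizers contributes $bG_m$, and each module contributes $G_b$ for CC equalizers or the projection $I-1_b1_b^T/b$ for CMC equalizers. For the layer-based system, $C^TC$ is diagonal with smallest entry $2$. For the CPC system, it is the projection $I-1_n1_n^T/n$. Removing one CPC equalizer gives $I-1_{n-1}1_{n-1}^T/n$, whose inverse is $I+1_{n-1}1_{n-1}^T$. These identities yield TABLE~\ref{tab:index}.

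\begin{table}[!htbp]
\caption{Eigenvalue and structure index ($n$, $b$, and $m$ even)}
\label{tab:index}
\centering
\setlength{\tabcolsep}{1mm}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|cc}
\hline
Structure & $\lambda$ & $\bar I\chi$\\
\hline
Series-based CC & $\mu_n$ & $\sqrt n/2$\\
Module-based CC & $\min\{\mu_b,b\mu_m\}$ & $\frac12\max\{\sqrt b,\sqrt{m/b}\}$\\
Layer-based CC & $2$ & $1/\sqrt2$\\
CPC & $1$ & $\sqrt{1-1/n}$\\
Module-based CPC & $\min\{1,b\mu_m\}$ & $\max\{\sqrt{1-1/b},\frac12\sqrt{m/b}\}$\\
CPC, one removed & $1/n$ & $\sqrt2$\\
\hline
\end{tabular}
\end{table}

\subsection{Limits of the Eigenvalue Criterion}
\begin{prop}\label{P:ex}
The following hold in the Gaussian and uniform cases.
\begin{enumerate}
\item For every even $n\ge4$, there is a system with $n+1$ equalizers for which $\lambda\le4/n$ and $\E\,T\ge0.2\,\sigma\theta/(\bar I\sqrt\lambda)$. Hence the exponent $\frac12$ in \eqref{eq:spec} cannot be lowered.
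\item For $n=j^5$ with $j$ even, there are two systems, each with $n-1$ equalizers, for which
\[
\frac{\lambda^{(2)}}{\lambda^{(1)}}\ge4n^{1/5}
\quad\text{and}\quad
\frac{\E\,T^{(2)}}{\E\,T^{(1)}}\ge\frac{n^{1/5}}{8\Lambda}.
\]
For large $n$, the system with the larger eigenvalue is thus the slower one.
\end{enumerate}
\end{prop}

\begin{IEEEproof}
For part 1), take two modules of $n/2$ cells. Give every cell a CMC equalizer, and join the modules by one CC equalizer with column $c$. Then $CC^T=P+cc^T$, where $P$ removes the module averages. Let $v$ equal $1$ on one module and $-1$ on the other. On the plane spanned by $v$ and $c$, the matrix $CC^T$ has trace $3$ and determinant $4/n$. On the rest of $\cH$, it is the identity. Hence $\lambda\ge4/(3n)$, and the Rayleigh quotient of $v$ gives $\lambda\le4/n$. Only the CC equalizer changes $v^Tx$, at a rate of at most $2\bar I/\theta$. By \eqref{eq:moment}, $\E\,T\ge0.2\,\sigma\theta\sqrt n/\bar I$, and $\sqrt n\ge1/\sqrt\lambda$.

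For part 2), let system 1 be the CPC system with one equalizer removed. Let system 2 be the module-based CC system with $b=j^2$ and $m=j^3$. Since $\mu_i\ge4/i^2$, TABLE~\ref{tab:index} gives $\lambda^{(2)}\ge4/j^4=4j\lambda^{(1)}$. The values of $\bar I\chi$ are $\sqrt2$ and $j/2$. By Theorem~\ref{T:spec}, the ratio of the average times is at least $0.2j/(\sqrt2\Lambda)\ge j/(8\Lambda)$.
\end{IEEEproof}

\subsection{Comparison With Published Equalization Times}
TABLE~\ref{tab:mc} divides the Monte Carlo averages reported in \cite[Table~II]{Ouyang25} for the five fixed structures by $\bar I\chi$. No new simulation is involved. Over these $25$ entries, the quotient varies by a factor of less than $2$. In contrast, the product of the average time and $\lambda$ ranges from about $7.6$~s to $6158$~s, a factor of about $800$. The index also places the module-based CPC system ahead of the CPC system, as the simulations do, although both have $\lambda=1$. The published times use a positive tolerance, so the table illustrates the role of $\chi$ and does not test the constants in Theorem~\ref{T:spec}.

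\begin{table}[!htbp]
\caption{Average times of \cite{Ouyang25} divided by $\bar I\chi$, in $10^3$ seconds}
\label{tab:mc}
\centering
\setlength{\tabcolsep}{1.5mm}
\begin{tabular}{c|ccccc}
\hline
$(n,m)$ & Series CC & Module CC & Layer CC & CPC & Module CPC\\
\hline
$(8,2)$   & 3.31 & 3.56 & 3.78 & 3.58 & 3.55\\
$(16,2)$  & 3.48 & 3.85 & 4.19 & 3.82 & 3.81\\
$(32,4)$  & 3.39 & 4.20 & 4.35 & 3.82 & 3.83\\
$(64,4)$  & 3.00 & 4.00 & 4.25 & 3.70 & 3.70\\
$(128,8)$ & 2.25 & 3.76 & 3.96 & 3.51 & 3.51\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}
This paper bounded the average equalization time of lossless constant-current systems from both sides, in the fast-sampling limit and without external current. For equal capacities and i.i.d.\ Gaussian SOCs, the closed loop is within a factor $\frac12\ln n+2$ of time-optimal control on every controllable hypergraph, and this order is attained. For i.i.d.\ Gaussian or uniform SOCs, the best general dependence on the Laplacian eigenvalue is $1/\sqrt\lambda$ up to logarithms. With the minimum number of equalizers, the index $\chi$ determines the average time up to logarithms and the capacity ratio. It remains open whether the extra factor $\sqrt{\ln n}$ in the uniform case can be removed. Transfer losses, which break the gradient structure used here, also require further study.

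\end{document}
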